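# Regret constants and asymptotic minimax efficiency of fixed-prior expected improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the expected improvement (EI) policy with exact observations and a Gaussian prior of covariance $\sigma^2k$, applied to a function in the radius-$B$ ball of the RKHS of $k$. Vazquez and Petit showed that it attains the minimax rate $N^{-\nu/d}$ for Matérn kernels. We strengthen this statement about rates to one about constants.

Uniformly over initial designs, the Matérn simple regret is asymptotically at most $\Lambda(\nu/d)\,G(B/\sigma)$ times the deterministic minimax loss. Both factors are explicit. The first tends to one as $\nu/d\to0$, and the second equals one when $\sigma=\sqrt{\pi/2}\,B$. If $\nu>2$ or $\sigma\leq\sqrt{\pi/2}\,B$, a lower bound determines the worst-case regret of EI within the factor $\Lambda(\nu/d)$. The upper bound extends to every continuous kernel and every regularly varying rate.

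On a convex domain, EI started from an optimal design has Matérn regret asymptotically equal to the deterministic minimax loss, simultaneously for all $B\geq\sqrt{2/\pi}\,\sigma$. Finally, from a fixed initial design, the budget needed for a small fixed relative accuracy is exponential in $(B/\sigma)^2$ for Matérn kernels, but polynomial for the squared-exponential kernel.

## 1. Introduction

Consider a continuous positive-semidefinite kernel $k$ on a nonempty compact set $\mathcal X\subset\mathbb R^d$, with reproducing-kernel Hilbert space (RKHS) $\mathcal H_k$. A function $f$ with $\|f\|_{\mathcal H_k}\leq B$ is to be minimized from exact evaluations. The exact EI policy models $f$ by a centered Gaussian process with covariance $\sigma^2k$. After $n_0$ initial evaluations, it always queries a point of largest expected improvement. A weak-EI policy is only required to reach a fraction $\eta\in(0,1]$ of that largest value. The simple regret $r_T$ is the gap between the best of the first $T$ values and $\min f$.

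**Historical background.** The criterion goes back to Mockus et al. (1978) and became widespread after Jones et al. (1998). Vazquez and Bect (2010) proved convergence on the RKHS. Bull (2011) found the Matérn minimax rate $N^{-\nu/d}$ and showed that EI attains it when $\nu<1$.

**Previous results and minimax comparisons.** Vazquez and Petit (2026), cited below as VP, proved that EI attains this rate for every $\nu>0$. For the squared-exponential kernel, they obtained optimality up to constants in the exponent. Put $a:=B/\sigma$. Their finite-budget bound (Theorem 4.4) gives, for $T=n_0+M+L-1$,

$$
r_T\leq(1-\eta\kappa_a)^Lr_{n_0}+\frac{\sigma\tau(a)}{\eta\kappa_a}\,\delta_M. \tag{1.1}
$$

Here $\delta_M$ is a sequential separation radius, and $\tau$ and $\kappa_a$ are recalled below. For large $a$, $\kappa_a$ has order $a^{-1}e^{-a^2/2}$.

These results do not say how far the regret of EI is from the minimax loss. Nor do they say whether the exponential dependence on $a^2$, which affects both terms of (1.1), belongs to the policy or to the proof. We show that it can be removed from the first term and is unavoidable in the second.

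The minimax loss itself is classically compared, up to a factor two, with the error of optimal uniform approximation (Wasilkowski, 1984; Novak, 1988). We also remove this factor for RKHS balls.

**Related work.** Simple-regret rates with exact observations are known, up to logarithms, for the upper confidence bound policy (Iwazaki, 2025) and for Thompson sampling (H. Wang et al., 2026). The cumulative regret of EI can be linear (J. Wang et al., 2026; Liu, 2027). Krieg (2026) shows that randomization gains at most a polynomial factor in optimization over convex symmetric classes. Greedy designs are compared with Kolmogorov widths by Binev et al. (2011), DeVore et al. (2013), and Neumayer et al. (2026). We know of no earlier result that identifies the leading constant in the worst-case regret of EI.

**Main results.** Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z_a$ solve $\phi(z)=a\Phi(z)$. Define

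$$
G(a):=e^{z_a^2/2},\qquad
\Lambda(\alpha):=e^{\alpha}\sqrt{1+2\alpha}\,\Bigl(1+\frac1{2\alpha}\Bigr)^{\alpha},\qquad \Lambda(0):=1. \tag{1.2}
$$

The function $G$ equals one only at $a_*:=\sqrt{2/\pi}$, and $G(a)\sim e^{a^2/2-1}$ as $a\to\infty$. The function $\Lambda$ is continuous at zero.

Let $\overline R_N$ be the largest regret after $N$ weak-EI steps, over the RKHS ball and all initial designs. For a Matérn kernel, Theorem 5.3 gives an explicit sequence $w_N$, proportional to $N^{-\nu/d}$, such that

$$
1\leq\liminf_{N\to\infty}\frac{\eta\overline R_N}{G(a)Bw_N}
\leq\limsup_{N\to\infty}\frac{\eta\overline R_N}{G(a)Bw_N}\leq\Lambda(\nu/d). \tag{1.3}
$$

The lower bound assumes $a\geq a_*$ or $\nu>2$. No deterministic method has worst-case loss below $(1-o(1))Bw_N$. Exact EI with $\sigma=\sqrt{\pi/2}\,B$ is therefore asymptotically minimax within the factor $\Lambda(\nu/d)$, whatever the lengthscale and the initial design. For $\nu=5/2$ and $d=10$, this factor is less than $2.07$.

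Theorem 5.1 extends the upper bound to arbitrary kernels and compact domains. Theorem 6.2 shows that an optimal initial design brings the ratio to the minimax loss down to $1+o(1)$, for every $\nu$, $d$, and $a\geq a_*$.

The two kernels respond differently to a prior scale that is too small. For the squared-exponential kernel, regret $\varepsilon B$ is reached after $O(\{a^2+\log(1/\varepsilon)\}^d)$ steps (Theorem 5.5). For Matérn kernels, the worst-case regret stays above a fixed multiple of $B$ for a number of steps exponential in $a^2$ (Theorem 6.1).

**Regret bounds from increments of the posterior mean.** VP bound the interpolation error at each step by using the whole residual radius. We use instead the orthogonality of the increments of the posterior mean, a familiar tool in greedy kernel interpolation (see Wenzel et al., 2023). Only $O(a^2)$ increments can be comparable with $\sigma$, which replaces $\tau(a)$ by $\tau(0)$ in (1.1). To remove the slow contraction, we compare the current EI with the improvement actually obtained a few steps later. That comparison involves only the increments between the two times.

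**Scope and organization.** Observations are exact and the covariance is fixed. Sections 2–4 establish the finite-budget bound and the estimate of the separation radii. Section 5 derives the regret constants, Section 6 compares them with the minimax loss, and Section 7 discusses their limits. The longer proofs are in the appendices.

## 2. Setting and preliminary results

### 2.1 Fixed-prior model and expected improvement

Assume $k(x,x)\leq1$ and $\|f\|\leq B$, where $B>0$ and $\|\cdot\|$ is the RKHS norm. Given $x_1,\ldots,x_n$, the posterior mean $\mu_n$ is the orthogonal projection of $f$ onto $V_n:=\operatorname{span}\{k(\cdot,x_i):i\leq n\}$. The posterior standard deviation is $\sigma s_n$, where $s_n$ is the power function

$$
s_n(x)=\operatorname{dist}(k(\cdot,x),V_n)
=\max\{|u(x)|:\|u\|\leq1,\ u(x_1)=\cdots=u(x_n)=0\}. \tag{2.1}
$$

In particular, $|f-\mu_n|\leq\|f\|s_n$. Because the spaces $V_n$ are nested,

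$$
\|\mu_t-\mu_n\|^2=\sum_{i=n}^{t-1}\|\mu_{i+1}-\mu_i\|^2\leq B^2,\qquad n\leq t. \tag{2.2}
$$

Let $x^\star$ be a minimizer of $f$. Put $m_n:=\min_{i\leq n}f(x_i)$ and $r_n:=m_n-f(x^\star)$. The sequence $(r_n)$ is nonincreasing and bounded by $2B$. With $\xi$ standard normal,

$$
\operatorname{EI}_n(x):=\mathsf E\bigl(m_n-\mu_n(x)+\sigma s_n(x)\xi\bigr)_+,\qquad
E_n:=\max_{\mathcal X}\operatorname{EI}_n.
$$

This expectation is nondecreasing in $m_n-\mu_n(x)$ and in $s_n(x)$. When $s_n(x)>0$, it equals $\sigma s_n(x)\,\tau\bigl((m_n-\mu_n(x))/(\sigma s_n(x))\bigr)$, where $\tau(z):=z\Phi(z)+\phi(z)$.

A weak-EI trajectory satisfies $\operatorname{EI}_n(x_{n+1})\geq\eta E_n$ for $n\geq n_0\geq1$. Its innovation norms are $v_{n+1}:=s_n(x_{n+1})$.

### 2.2 Separation radii, widths, and optimal designs

We use three quantities attached to a compact set $F$, and omit $F$ when it is $\mathcal X$.

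- The sequential separation radius $\delta_m(F)$ is the supremum, over ordered $m$-tuples in $F$, of the smallest successive innovation norm.
- The Kolmogorov width is $d_n(F):=\inf_{\dim V\leq n}\sup_{x\in F}\operatorname{dist}(k(\cdot,x),V)$.
- The optimal design error $g_n(F)$ is the infimum of $\max_Fs_n$ over designs of $n$ points in $F$.

Repeatedly maximizing the power function produces nonincreasing innovation norms. Hence

$$
d_n(F)\leq g_n(F)\leq\delta_{n+1}(F). \tag{2.3}
$$

We take the following facts from VP (Lemmas 2.1, 4.2, 5.1, and the proof of Lemma 5.2).

**(F1)** The radii $\delta_m(F)$ decrease to zero. In any query sequence, at most $M-1$ points of $F$ have innovation norm greater than $\delta_M(F)$. Points outside $F$ are allowed, since deleting them can only increase the other innovation norms.

**(F2)** Let $\lambda_1\geq\cdots\geq\lambda_m$ be the eigenvalues of the kernel matrix of an $m$-tuple in $F$. Its smallest innovation norm is at most $(\prod_j\lambda_j)^{1/(2m)}$, and $\sum_{j>i}\lambda_j\leq m\,d_i(F)^2$ for $0\leq i<m$.

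### 2.3 Worst-case losses

Let $\overline R_N$ be the supremum of $r_{n_0+N}$ over all $f$ with $\|f\|\leq B$, all finite initial designs, and all weak-EI trajectories.

Let $R_N^{\mathrm{EI}}$ be the worst-case regret of a Borel exact EI policy with a given initial design, after $N$ evaluations in total. Such policies exist (VP, Proposition F.1), and $R_N^{\mathrm{EI}}\leq\overline R_{N-n_0}$ with $\eta=1$.

Finally, $\mathcal R_N^{\mathrm{det}}$ is the infimum of $\sup_{\|f\|\leq B}\{f(\widehat x_N)-\min f\}$ over deterministic Borel methods that use $N$ adaptive evaluations and recommend any point $\widehat x_N\in\mathcal X$. We have

$$
Bd_{N+1}\leq Bg_{N+1}\leq\mathcal R_N^{\mathrm{det}}\leq R_N^{\mathrm{EI}}. \tag{2.4}
$$

The middle inequality is the classical one. Run a method on the zero function and append its recommendation to its queries. By (2.1), some $f$ in the ball vanishes at these $N+1$ points and has minimum at most $-Bg_{N+1}$. The method behaves identically on $f$.

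## 3. EI comparison and finite-budget bound

### 3.1 Scalar comparison

We use the tangent construction of VP (Lemma 3.1). The ratio $\phi/\Phi$ decreases from $+\infty$ to $0$. Thus $z_b$ is well defined for $b>0$, and $z_b\leq0$ exactly when $b\geq a_*=2\tau(0)$. Put $\kappa_b:=\Phi(z_b)$. Since $\tau$ is convex with derivative $\Phi$,

$$
\kappa_b(z+b)\leq\tau(z)\leq z_++\tau(0),\qquad z\in\mathbb R,
$$

with equality on the left at $z=z_b$. Consequently,

$$
\kappa_b\{m_n-\mu_n(x)+b\sigma s_n(x)\}\leq\operatorname{EI}_n(x)
\leq(m_n-\mu_n(x))_++\sigma\tau(0)s_n(x), \tag{3.1}
$$

and

$$
\frac{\tau(0)(z_b+b)}{\tau(z_b)}=\frac{\tau(0)}{\kappa_b}=b\,G(b). \tag{3.2}
$$

In particular $z_b>-b$. Using $(b+y)^2/2\leq b^2+y^2$, we obtain

$$
\kappa_b\geq\int_0^\infty\phi(b+y)\,dy\geq\frac{e^{-b^2}}{2\sqrt2}\geq\frac{e^{-b^2}}3. \tag{3.3}
$$

### 3.2 Comparison with later observations

**Lemma 3.1 (Bounds for the largest EI).** *Along a weak-EI trajectory, for $n_0\leq n\leq t$,*

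$$
E_n\geq\kappa_ar_n, \tag{3.4}
$$

$$
E_n\geq\tfrac13\exp\bigl(-\|\mu_t-\mu_n\|^2/\sigma^2\bigr)(m_n-m_t), \tag{3.5}
$$

$$
\eta E_n\leq m_n-m_{n+1}+\bigl\{\sigma\tau(0)+\|\mu_{n+1}-\mu_n\|\bigr\}v_{n+1}. \tag{3.6}
$$

*Proof.* Inequality (3.4), due to VP, is the lower bound in (3.1) with $b=a$ and $x=x^\star$.

The function $\mu_t-\mu_n$ vanishes at $x_1,\ldots,x_n$, and $\mu_t$ interpolates $f$ at $x_1,\ldots,x_t$. Hence (2.1) gives

$$
|f(x_i)-\mu_n(x_i)|\leq\|\mu_t-\mu_n\|\,s_n(x_i),\qquad i\leq t.
$$

Choose $i\leq t$ with $f(x_i)=m_t$. For every $b>\|\mu_t-\mu_n\|/\sigma$, (3.1) yields $E_n\geq\kappa_b(m_n-m_t)$. With (3.3), this proves (3.5). Taking $i=t=n+1$ and using the upper bound in (3.1) proves (3.6). ∎

### 3.3 Finite-budget bound

For a trajectory with $N=T-n_0$ post-initial steps, let $v_{[M]}$ be the $M$th largest of $v_{n_0+1},\ldots,v_T$. By (F1), $v_{[M]}\leq\delta_M$.

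**Theorem 3.2 (Finite-budget bound).** *Let $0<\varepsilon\leq1$, and let $M,L\geq1$ be integers such that*

$$
N\geq M+\frac{26a^2}{\varepsilon^2}+\frac{37L}{\varepsilon\eta}. \tag{3.7}
$$

*Every weak-EI trajectory satisfies*

$$
\min_{n_0\leq n<T}E_n\leq\max\Bigl\{\frac{1+\varepsilon}{\eta}\,\sigma\tau(0)v_{[M]},\ e^{2a^2}3^{-L-1}r_{n_0}\Bigr\} \tag{3.8}
$$

*and*

$$
r_T\leq\max\Bigl\{\frac{1+\varepsilon}{\eta}\,G(a)B\delta_M,\ e^{3a^2}3^{-L}r_{n_0}\Bigr\}. \tag{3.9}
$$

*Proof idea.* Discard the steps with a large innovation norm or a large increment of the posterior mean. If a remaining step realizes only a small part of its EI, then (3.6) gives the first term. Otherwise, we group the remaining steps. By (3.5), the improvements of successive groups decrease geometrically, up to factors whose product is controlled by (2.2). The complete proof is in Appendix A.

The coefficient of $\delta_M$ in (1.1) is $\tau(a)/\tau(0)$ times $G(a)B/\eta$. The number of steps needed to halve the other term of (1.1) has order $ae^{a^2/2}/\eta$ for large $a$. In (3.9) with $\varepsilon=1$, it has order $1/\eta$, after a single delay of order $a^2/\eta$.

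## 4. From Kolmogorov widths to sequential separation radii

VP bound the Gram eigenvalues one at a time. For widths equivalent to $n^{-\alpha}$, the last bound in their Lemma 5.2 gives the asymptotic constant $\sqrt{2e}\,(2e)^\alpha$. To obtain a constant that tends to one as $\alpha\to0$, we bound a weighted sum of all the eigenvalues.

A positive sequence $(\psi_n)$ is regularly varying with index $-\alpha$ if $\psi_{\lfloor tn\rfloor}/\psi_n\to t^{-\alpha}$ for all $t>0$. An example is $n^{-\alpha}(\log en)^\beta$.

**Proposition 4.1 (Asymptotic bound for the separation radii).** *If $(\psi_n)$ is regularly varying with index $-\alpha\leq0$, then*

$$
\limsup_{m\to\infty}\frac{\delta_m(F)}{\psi_m}\leq\Lambda(\alpha)\limsup_{n\to\infty}\frac{d_n(F)}{\psi_n}.
$$

*Proof.* Call the last upper limit $D$, and assume that it is finite. Fix $t\in(0,1)$. Put $n:=\lceil tm\rceil$, $p:=1+2\alpha$, and $\pi_j:=\min\{j,n\}^p$. For any $m$-tuple, the arithmetic–geometric mean inequality, summation by parts, and (F2) give

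$$
\Bigl(\prod_{j=1}^m\pi_j\lambda_j\Bigr)^{1/m}
\leq\frac1m\sum_{j=1}^m(\pi_j-\pi_{j-1})\sum_{i\geq j}\lambda_i
\leq p\sum_{j=1}^nj^{2\alpha}d_{j-1}(F)^2.
$$

The sequence $j^{2\alpha}\psi_j^2$ is slowly varying. By Karamata's theorem (Bingham et al., 1987), its $n$th partial sum is equivalent to $n^p\psi_n^2$, which tends to infinity. The right-hand side is thus at most $(D^2+o(1))\,pn^p\psi_n^2$.

Since $n!\geq(n/e)^n$, the geometric mean of $\pi_1,\ldots,\pi_m$ is at least $n^pe^{-pn/m}$. Using (F2) again,

$$
\limsup_{m\to\infty}\delta_m(F)^2/\psi_m^2\leq D^2p\,e^{pt}t^{-2\alpha}.
$$

Take $t=2\alpha/p$ when $\alpha>0$, and let $t\downarrow0$ when $\alpha=0$. ∎

## 5. Regret constants for general, Matérn, and squared-exponential kernels

### 5.1 General kernels

Every regularly varying rate attained by some deterministic method is also attained by EI, with an explicit loss in the constant.

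**Theorem 5.1 (Regret constant for an arbitrary kernel).** *Let $k$ and $\mathcal X$ be as in Section 2. If $(\psi_n)$ is regularly varying with index $-\alpha\leq0$, then*

$$
\limsup_{N\to\infty}\frac{\overline R_N}{\psi_N}
\leq\frac{\Lambda(\alpha)G(a)}{\eta}\limsup_{N\to\infty}\frac{Bd_N}{\psi_N}
\leq\frac{\Lambda(\alpha)G(a)}{\eta}\limsup_{N\to\infty}\frac{\mathcal R_N^{\mathrm{det}}}{\psi_N}.
$$

*Proof.* Fix $\varepsilon\in(0,1]$. Take $L=\lceil\sqrt N\rceil$ and the largest $M$ allowed by (3.7). Then $M\sim N$, so $\psi_M\sim\psi_N$, while $3^{-L}=o(\psi_N)$. Apply (3.9) with $r_{n_0}\leq2B$, use Proposition 4.1, and let $\varepsilon\downarrow0$. The second inequality follows from (2.4). ∎

### 5.2 Matérn kernels

Write the unit-diagonal Matérn kernel as

$$
k(x,y)=\int_{\mathbb R^d}e^{i\omega\cdot(x-y)}S(|\omega|)\,d\omega,\qquad
S(t)=c_0(c_1+t^2)^{-\nu-d/2}.
$$

Let $\mathcal H$ be its RKHS on $\mathbb R^d$. Restriction to $\mathcal X$ does not increase norms, and the quantities of Section 2.2 may be computed in $\mathcal H$. Write $|F|$ for Lebesgue measure and $\beta_d$ for the volume of the unit ball. Set

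$$
\alpha:=\frac\nu d,\qquad
A:=\Bigl(\frac{c_0\,\beta_d^{1+2\alpha}}{2\alpha(2\pi)^{2\nu}}\Bigr)^{1/2},\qquad
w_N:=A\Bigl(\frac{|\mathcal X|}N\Bigr)^{\alpha}.
$$

We call a compact set *regular* if it has positive measure and its boundary has measure zero.

The lower bounds require widths that are unaffected by observations outside $F$. Let $\mathcal H_F$ consist of the functions in $\mathcal H$ that vanish outside $F$. Define

$$
d_n^\circ(F):=\inf_W\max\{\|u\|_\infty:u\in W,\ \|u\|\leq1\},
$$

where $W$ ranges over closed subspaces of $\mathcal H_F$ of codimension at most $n$. Taking $W=\mathcal H_F\cap V^\perp$ shows that $d_n^\circ(F)\leq d_n(F)$. The definition also gives the following property.

**(F3)** If a design has at most $n$ points in $F$, then some $u\in\mathcal H_F$ with $\|u\|\leq1$ vanishes on the whole design and has $\min u\leq-d_n^\circ(F)$. In particular, the power function is at least $d_n^\circ(F)$ somewhere in $F$.

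**Proposition 5.2 (Matérn widths).** *For every regular compact set $F$,*

$$
d_n^\circ(F)\sim d_n(F)\sim A\,(|F|/n)^\alpha.
$$

*Proof.* See Appendix B.1. ∎

This is a Weyl-type formula, as in Widom (1963). On the torus, the corresponding identity between uniform approximation errors and spectral tails is due to Cobos et al. (2016).

**Theorem 5.3 (Regret constant for a Matérn kernel).** *Let $\mathcal X$ be regular. For all $\nu,B,\sigma>0$ and $\eta\in(0,1]$,*

$$
\limsup_{N\to\infty}\frac{\overline R_N}{Bw_N}\leq\Lambda(\nu/d)\,\frac{G(a)}\eta.
$$

*If $a\geq a_*$ or $\nu>2$, then*

$$
\liminf_{N\to\infty}\frac{\overline R_N}{Bw_N}\geq\frac{G(a)}\eta.
$$

*Proof idea.* For the lower bound, the objective vanishes on most of $\mathcal X$. The largest EI there stays above $(1-o(1))\sigma\tau(0)w_N$. We leave a small unobserved ball elsewhere, in which the standardized gap is the tangency point $z_a$ and the EI is just small enough for the ball to be ignored. This costs a vanishing RKHS norm, so almost the whole radius $B$ remains available to hide a minimum in the ball.

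*Proof.* The upper bound combines Theorem 5.1 and Proposition 5.2. The lower bound is proved in Appendix C.2. ∎

**Remark 5.4 (Rough kernels and large prior scales).** The condition in the lower bound cannot simply be dropped. Let $\nu<1$, and let $h$ be the distance from $x^\star$ to the first $n$ queries. Hölder continuity gives $r_n\leq CBh^\nu$. A dilated bump function gives $s_n(x^\star)\geq ch^\nu$, by (B.1) below. Moreover, $E_n\geq\sigma\tau(-a)s_n(x^\star)$. Thus (3.8) bounds $\limsup_N\overline R_N/(Bw_N)$ uniformly over $a\leq a_*$, whereas $G(a)\to\infty$ as $a\to0$.

### 5.3 Squared-exponential kernels

**Theorem 5.5 (Polynomial dependence on the prior scale).** *Let $k$ be the squared-exponential kernel on a compact set $\mathcal X$. There are $c,C>0$, depending only on $k$ and $\mathcal X$, such that*

$$
\overline R_N\leq2B\max\Bigl\{\frac{C\,G(a)}\eta\,e^{-cN^{1/d}\log N},\ e^{-\eta N/222}\Bigr\}
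\qquad\text{whenever }N\geq\frac{666(1+a^2)}\eta.
$$

*In particular, for $a\geq a_*$ and $0<\varepsilon<1$, one has $\overline R_N\leq\varepsilon B$ once $N\geq C'\{a^2+\log(1/\varepsilon)\}^d$. The constant $C'$ depends only on $k$, $\mathcal X$, and $\eta$.*

*Proof.* Apply Theorem 3.2 with its parameter $\varepsilon$ equal to one, $M=\lceil N/3\rceil$, and $L=\lfloor\eta N/111\rfloor$. Condition (3.7) holds, and

$$
e^{3a^2}3^{-L}\leq e^{3a^2+1-\eta N/111}\leq e^{-\eta N/222}.
$$

VP (Proposition 6.5) prove that $\delta_m=O(\exp[-bm^{1/d}\log m])$ for some $b>0$. This gives the first assertion. The second follows because $-a<z_a\leq0$, and hence $G(a)\leq e^{a^2/2}$, when $a\geq a_*$. ∎

For the same accuracy, (1.1) requires a budget exponential in $a^2$. VP avoid this dependence only for exact EI in dimension one, by a separate argument.

## 6. Minimax comparison

### 6.1 Fixed initial designs

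The initial design in the lower bound of Theorem 5.3 depends on $N$. The next result concerns one fixed design, as in Theorem 7.3 of VP.

**Theorem 6.1 (Asymptotic efficiency for Matérn kernels).** *Let $k$ be a Matérn kernel, let $\mathcal X$ be regular, and fix the initial design. Write $\Lambda:=\Lambda(\nu/d)$.*

1. *One has*
$$
\frac{G(a/\Lambda)}{\Lambda^2}\leq\liminf_{N\to\infty}\frac{R_N^{\mathrm{EI}}}{\mathcal R_N^{\mathrm{det}}}
\leq\limsup_{N\to\infty}\frac{R_N^{\mathrm{EI}}}{\mathcal R_N^{\mathrm{det}}}\leq\Lambda\,G(a).
$$
*The upper bound holds for all $a>0$, and the lower bound for $a\geq\Lambda a_*$.*

2. *There is $c>0$, independent of $B$ and $\sigma$, such that $R_N^{\mathrm{EI}}\geq cB$ whenever $n_0\leq N\leq c\,e^{ca^2}$.*

*Proof.* The upper bound follows from Theorem 5.3, Proposition 5.2, and (2.4). The lower bounds are proved in Appendix C.3. ∎

For each fixed $a>a_*$, both sides of the first assertion tend to $G(a)$ as $\nu/d\to0$. At $a=a_*$, the limit points of the ratio lie in $[1,\Lambda]$.

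### 6.2 Optimal initial designs

**Theorem 6.2 (Exact minimax constant).** *Suppose that EI is maximized exactly and that $a\geq a_*$.*

1. *Let $k$, $\mathcal X$, and the initial design be arbitrary, and put $P:=\max_{\mathcal X}s_{n_0}$. For $0<\varepsilon\leq1$ and every integer $\ell\geq252a^2/\varepsilon^2$,*
$$
r_{n_0+\ell}\leq(1+\varepsilon)BP.
$$

2. *Let $k$ be a Matérn kernel, and let $\mathcal X$ be convex with nonempty interior. Let $\ell_N\to\infty$ with $\ell_N=o(N)$. For budget $N$, use an initial design of $N-\ell_N$ points with $P\leq(1+o(1))g_{N-\ell_N}$. Then*
$$
R_N^{\mathrm{EI}}\sim\mathcal R_N^{\mathrm{det}}\sim Bg_N.
$$

*Proof.* The assumption on $a$ means that $2\sigma\tau(0)\leq B$. Jensen's inequality at $x^\star$ gives $E_{n_0}\geq r_{n_0}-BP$. Combining this with (3.6),

$$
r_{n_0+1}\leq\{2B+\sigma\tau(0)\}P\leq3BP.
$$

Treat the first $n_0+1$ points as the initial design. Take $M=1$ and $L=\lceil4a^2\rceil$. Since $a^2>1/2$, we have $L\leq6a^2$ and $2\leq4a^2$, so the remaining $\ell-1$ steps satisfy (3.7). Moreover, $v_{[1]}\leq P$, and the second term in (3.8) is at most $ae^{-2a^2}\sigma P\leq\tau(0)\sigma P$. Hence $E_n\leq(1+\varepsilon)\sigma\tau(0)P$ at one of these steps.

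At that step, use (3.1) with $x=x^\star$ and $b=a_*$, for which $\kappa_b=1/2$. This gives

$$
r_n\leq2E_n+\{B-2\sigma\tau(0)\}s_n(x^\star)\leq(1+\varepsilon)BP,
$$

which proves the first assertion.

For the second, (2.4) and the first assertion give

$$
Bg_{N+1}\leq\mathcal R_N^{\mathrm{det}}\leq R_N^{\mathrm{EI}}\leq(1+o(1))Bg_{N-\ell_N}.
$$

Lemma B.2 shows that $g_{N-\ell_N}\sim g_{N+1}$. ∎

The policy in the second assertion does not depend on $B$. For every kernel, the first assertion with $a=a_*$ also reduces the classical factor two between $\mathcal R_N^{\mathrm{det}}$ and $Bg_N$ to $1+\varepsilon$, at the cost of $O(\varepsilon^{-2})$ further evaluations.

## 7. Discussion

The regret constant of EI has two parts. The factor $G(B/\sigma)/\eta$ comes from the sampling criterion, and Theorem 5.3 shows that it cannot be reduced. The factor $\Lambda(\nu/d)$ bounds the cost of placing points sequentially. An optimal initial design removes both for exact EI when $a\geq a_*$, although most of the budget is then spent on that design.

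We have not determined where the constant lies in the interval $[1,\Lambda(\nu/d)]$ of (1.3), and this interval is wide when $\nu/d$ is large. The statements for $\nu/d\to0$ take the limit in $N$ first, and only Theorems 3.2, 5.5, 6.1(2), and 6.2(1) apply at finite budgets. Our constants compare EI with deterministic methods. The comparison with randomized strategies in VP remains a comparison of rates.

## Appendix A. Proof of the finite-budget bound

Call a step $n\in\{n_0,\ldots,T-1\}$ *ordinary* if

$$
v_{n+1}\leq v_{[M]}\qquad\text{and}\qquad\|\mu_{n+1}-\mu_n\|\leq\varepsilon\sigma\tau(0)/2.
$$

At most $M-1$ steps violate the first condition. By (2.2), at most $8\pi a^2/\varepsilon^2\leq26a^2/\varepsilon^2$ steps violate the second. Put $K:=\lceil36/(\varepsilon\eta)\rceil\leq37/(\varepsilon\eta)$. By (3.7), there are at least $KL$ ordinary steps.

Suppose first that some ordinary step satisfies $m_n-m_{n+1}\leq\varepsilon\eta E_n/4$. Then (3.6) gives

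$$
(1-\varepsilon/4)\,\eta E_n\leq(1+\varepsilon/2)\,\sigma\tau(0)v_{[M]}.
$$

Since $1+\varepsilon/2\leq(1+\varepsilon)(1-\varepsilon/4)$, inequality (3.8) follows.

Otherwise, every ordinary step satisfies $m_n-m_{n+1}\geq9E_n/K$. Divide the first $KL$ ordinary steps, in chronological order, into groups $\mathcal T_1,\ldots,\mathcal T_L$ of size $K$. Then

$$
D_j:=\sum_{n\in\mathcal T_j}(m_n-m_{n+1})\geq9\min_{n\in\mathcal T_j}E_n. \tag{A.1}
$$

Let $t_j:=\min\mathcal T_j$ and $t_{L+1}:=T$. For $1\leq j<L$, put $b_j:=\|\mu_{t_{j+2}}-\mu_{t_j}\|/\sigma$. Each increment of the posterior mean contributes to at most two of these numbers, so $\sum_jb_j^2\leq2a^2$.

For $n\in\mathcal T_j$ and $t=t_{j+2}$, we have $m_n-m_t\geq D_{j+1}$ and $\|\mu_t-\mu_n\|\leq\sigma b_j$. Inequalities (3.5) and (A.1) therefore give $D_j\geq3e^{-b_j^2}D_{j+1}$. Iterating, and applying (A.1) to $D_L$, we obtain

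$$
r_{n_0}\geq D_1\geq3^{L-1}e^{-2a^2}D_L\geq3^{L+1}e^{-2a^2}\min_{n_0\leq n<T}E_n.
$$

This proves (3.8). By (3.4), $r_T\leq\kappa_a^{-1}\min_nE_n$. Equations (3.2) and (3.3) then give (3.9). ∎

## Appendix B. Estimates in the Matérn RKHS

With $\widehat u(\omega):=\int u(x)e^{-i\omega\cdot x}dx$, the norm of $\mathcal H$ is given by

$$
\|u\|^2=(2\pi)^{-2d}\int\frac{|\widehat u(\omega)|^2}{S(|\omega|)}\,d\omega.
$$

It is translation invariant, and a change of variables shows that

$$
\|u(\lambda\,\cdot)\|\leq\lambda^\nu\|u\|,\qquad\lambda\geq1. \tag{B.1}
$$

The unit ball is uniformly equicontinuous. When $\nu>2$, so are its second derivatives, because $\int|\omega|^4S(|\omega|)\,d\omega<\infty$. A *cutoff* means a smooth compactly supported function with values in $[0,1]$.

### B.1 Proof of Proposition 5.2

Put $\varrho(\Omega):=\beta_d\Omega^d/(2\pi)^d$ and $\mathcal S(\Omega):=\int_{|\omega|>\Omega}S(|\omega|)\,d\omega$. Define $\Omega_n$ by $|F|\varrho(\Omega_n)=n$. Then

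$$
\mathcal S(\Omega)\sim\frac{c_0\beta_d}{2\alpha}\,\Omega^{-2\nu},\qquad
\mathcal S(\Omega_n)\sim A^2(|F|/n)^{2\alpha}.
$$

Since $d_n^\circ(F)\leq d_n(F)$, it suffices to bound the first from below and the second from above. Fix $\gamma>1$.

*Upper bound.* Cover $F$ by finitely many closed cubes $Q_i$, contained in open cubes $Q_i'$ with $\sum_i|Q_i'|<\gamma|F|$. Let $\chi_i$ be a cutoff supported in $Q_i'$ and equal to one on $Q_i$.

For $\|u\|\leq1$, write $u=u_1+u_2$, where $\widehat u_1=\widehat u\,\mathbf 1_{\{|\omega|\leq\Omega\}}$. The Cauchy–Schwarz inequality gives

$$
\|u_2\|_\infty\leq\mathcal S(\Omega)^{1/2},\qquad(2\pi)^{-d}\int|\widehat u|\leq1.
$$

Expand $\chi_iu_1$ in a Fourier series on $Q_i'$. Its coefficient at the lattice frequency $\xi$ is

$$
\frac1{(2\pi)^d|Q_i'|}\int_{|\omega|\leq\Omega}\widehat\chi_i(\xi-\omega)\,\widehat u(\omega)\,d\omega.
$$

For $|\xi|>\gamma\Omega$, this is $O(|\xi|^{-p})$ for every $p$, uniformly in $u$ and $\Omega$.

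Require all coefficients with $|\xi|\leq\gamma\Omega$ to vanish, for every $i$. Since $\chi_iu_1$ is real, this imposes at most $\gamma|F|\varrho(\gamma\Omega)$ continuous real linear conditions on $u$ when $\Omega$ is large. Under these conditions, $|u|\leq\mathcal S(\Omega)^{1/2}+O(\Omega^{-\nu-1})$ on $F$.

Let $V$ be spanned by the representers of these conditions. Then $\operatorname{dist}(k(\cdot,x),V)$ obeys the same bound for $x\in F$. Choose $\Omega$ so that $\gamma|F|\varrho(\gamma\Omega)=n$. Letting $n\to\infty$ and then $\gamma\downarrow1$ gives $d_n(F)^2\leq(1+o(1))\mathcal S(\Omega_n)$.

*Lower bound.* The quadratic form $\|u\|_{L^2}^2$ on $\mathcal H_F$ has trace at most $|F|$. Let $\theta_1\geq\theta_2\geq\cdots$ be its eigenvalues. If $W$ has codimension at most $n$ in $\mathcal H_F$, the trace on $W$ is at least $\sum_{j>n}\theta_j$. That trace equals $\int_F\|\Pi_Wk(\cdot,x)\|^2dx$, where $\Pi_W$ is the orthogonal projector. Hence

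$$
d_n^\circ(F)^2\geq|F|^{-1}\sum_{j>n}\theta_j. \tag{B.2}
$$

We estimate the eigenvalues by the trace argument of Landau (1967). Choose a cutoff $\chi$ supported in the interior of $F$ with $\int(2\chi^4-\chi^2)>|F|/\gamma$. Let $\Pi$ be the projector of real $L^2(\mathbb R^d)$ onto the frequencies $|\omega|\leq\Omega$, and let $D_\Omega$ be its convolution kernel. The operator $\mathcal K:=\Pi\chi^2\Pi$ has spectrum in $[0,1]$, and

$$
\operatorname{tr}\mathcal K=\varrho(\Omega)\int\chi^2,\qquad
\operatorname{tr}\mathcal K^2=\iint\chi^2(x)\chi^2(y)D_\Omega(x-y)^2\,dx\,dy\sim\varrho(\Omega)\int\chi^4.
$$

The equivalence holds because $D_\Omega^2/\varrho(\Omega)$ is an approximate identity.

On $[0,1]$, $2t^2-t\leq\mathbf 1_{\{t\geq1/2\}}$. For large $\Omega$, at least $\varrho(\Omega)|F|/\gamma$ eigenvalues of $\mathcal K$ are therefore at least $1/2$. For $h$ in the span of their eigenfunctions, $u:=\chi h$ belongs to $\mathcal H_F$ and satisfies $\|u\|_{L^2}^2\geq\|h\|_{L^2}^2/2$.

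The rapid decay of $\widehat\chi$ gives $|\widehat u(\omega)|\leq C_p|\omega|^{-p}\|h\|_{L^2}$ for $|\omega|>\gamma\Omega$ and every $p$. Uniformly on this space,

$$
\|u\|^2\leq\frac{1+o(1)}{(2\pi)^dS(\gamma\Omega)}\,\|u\|_{L^2}^2.
$$

The min–max principle, followed by $\gamma\downarrow1$, gives $\theta_j\geq(1-o(1))(2\pi)^dS(\Omega_j)$. Each shell $\Omega_j<|\omega|\leq\Omega_{j+1}$ has volume $(2\pi)^d/|F|$, and $S$ is decreasing. Thus (B.2) yields $d_n^\circ(F)^2\geq(1-o(1))\mathcal S(\Omega_{n+1})$. ∎

### B.2 Localization and optimal design errors

**Lemma B.1 (Localization).** *Multiplication by a cutoff $\zeta$ is bounded on $\mathcal H$. If $\|u_j\|\leq1$ and $\zeta u_j\to0$ pointwise, then $\limsup_j\|\zeta u_j\|\leq1$.*

*Proof.* Let $J:\mathcal H\to L^2$ be the isometric isomorphism with Fourier multiplier $(2\pi)^{-d/2}S(|\omega|)^{-1/2}$. Write $J\zeta J^{-1}=\zeta+\mathcal C$. In Fourier variables, $\mathcal C$ has kernel

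$$
(2\pi)^{-d}\,\widehat\zeta(\omega-\xi)\Bigl\{\sqrt{S(|\xi|)/S(|\omega|)}-1\Bigr\}.
$$

By the mean value theorem and the rapid decay of $\widehat\zeta$, its modulus is at most $C(1+|\omega-\xi|)^{-d-1}(1+|\xi|)^{-1}$. The part with $|\xi|\leq R$ is Hilbert–Schmidt. The remainder has operator norm $O(1/R)$ by Young's inequality. Hence $\mathcal C$ is compact, and in particular the first assertion holds.

For the second, it suffices to consider a subsequence converging weakly to some $u$. Then $\zeta u=0$. The functions $h_j:=u_j-u$ tend weakly to zero and satisfy $\limsup_j\|h_j\|^2\leq1-\|u\|^2$. Therefore

$$
\|\zeta u_j\|=\|\zeta h_j\|\leq\|h_j\|+\|\mathcal CJh_j\|_{L^2}\leq1+o(1).\qquad∎
$$

**Lemma B.2 (Removing a small fraction of the budget).** *If $\mathcal X$ is convex with nonempty interior and $0\leq\ell_N=o(N)$, then $g_{N-\ell_N}\sim g_N$.*

*Proof.* By (2.3) and Propositions 4.1 and 5.2, every regular set $F$ satisfies

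$$
(1-o(1))A(|F|/n)^\alpha\leq g_n(F)\leq(\Lambda(\alpha)+o(1))A(|F|/n)^\alpha. \tag{B.3}
$$

Place the origin in the interior of $\mathcal X$. Fix $\lambda>1$ and put $\mathcal X':=\mathcal X/\lambda$. Let $X_N$ be an $N$-point design whose power function is at most $(1+1/N)g_N$ on $\mathcal X$. Apply (F3) and Proposition 5.2 to a cube in $\mathcal X\setminus\mathcal X'$. Since $g_N=O(N^{-\alpha})$, there is $c>0$ such that at least $2cN$ points of $X_N$ lie outside $\mathcal X'$ for large $N$.

Let $F:=\mathcal X'\setminus\operatorname{int}(t\mathcal X')$, with $t<1$ close to one. By (B.3), we can fix $t$ so that, for large $N$, some design of at most $cN$ points in $F$ has power function at most $g_N$ on $F$. Let $Y_N$ be its union with $X_N\cap\mathcal X'$. Then $Y_N$ has at most $(1-c)N$ points.

Choose a cutoff $\zeta$ supported in $\mathcal X'$ and equal to one on $t\mathcal X'$. Let $\|u\|\leq1$ with $u=0$ on $Y_N$. Then $|u|\leq g_N$ on $F$. Moreover, $\zeta u$ vanishes on $X_N$, so

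$$
\|\zeta u\|_\infty\leq(1+1/N)\,g_N\|\zeta u\|.
$$

The right-hand side tends to zero uniformly in $u$. Lemma B.1, applied to arbitrary sequences of such functions, gives $\|\zeta u\|\leq1+o(1)$ uniformly. The power function of $Y_N$ is thus at most $(1+o(1))g_N$ on $\mathcal X'$.

By (B.1), the power function of $\lambda Y_N$ is at most $(\lambda^\nu+o(1))g_N$ on $\mathcal X$. Hence $\limsup_Ng_{N-\ell_N}/g_N\leq\lambda^\nu$. Let $\lambda\downarrow1$, and use the monotonicity of $(g_n)$. ∎

## Appendix C. Lower bounds for EI with a Matérn kernel

Both constructions combine a flat region that attracts the queries with a minimum hidden elsewhere. Bull (2011, Theorem 3) used this idea to show that EI with an estimated variance may fail to converge. Here the variance is fixed, and the heights are tuned to the tangency point in (3.2).

### C.1 Common construction

Fix $0<\gamma<1$. Choose an open ball $U\subset\mathcal X$ so small that the regular set $F:=\mathcal X\setminus U$ satisfies $|F|^\alpha>\gamma|\mathcal X|^\alpha$. Proposition 5.2 gives

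$$
\lim_{N\to\infty}d_N^\circ(F)/w_N>\gamma. \tag{C.1}
$$

Let $Q\subset U$ be a closed cube with center $x_0$. Let $\chi$ be a cutoff supported in $U$ and equal to one on $Q$.

Let $\bar s>0$, $b\geq0$, and $z\in\mathbb R$. Suppose that the objective $f_0$ satisfies

$$
\|f_0\|\leq b\sigma,\qquad f_0=0\text{ on }F,\qquad f_0\geq-z\sigma\bar s\text{ on }Q.
$$

Consider a time $n$ at which $m_n=0$ and at most $N$ queries lie in $F$. The bound $|f_0-\mu_n|\leq b\sigma s_n$, property (F3), and the monotonicity of EI give

$$
\max_F\operatorname{EI}_n\geq\sigma\tau(-b)\,d_N^\circ(F), \tag{C.2}
$$

$$
\operatorname{EI}_n(x)\leq\sigma\bar s\,\tau(z+b)\qquad\text{if }x\in Q\text{ and }s_n(x)\leq\bar s. \tag{C.3}
$$

### C.2 Proof of the lower bound in Theorem 5.3

Take $z:=z_a$ and $\bar s:=\gamma\tau(0)w_N/(\eta\tau(z))$. Throughout, $N$ is large.

*The unobserved ball.* Let $O_\rho$ be the open ball with center $x_0$ and radius $\rho$, and put $p(\rho):=d_0^\circ(\overline{O_\rho})>0$. By (B.1), $p(\rho)\leq p(\lambda\rho)\leq\lambda^\nu p(\rho)$ for $\lambda\geq1$, so $p$ is continuous. Equicontinuity gives $p(\rho)\to0$ as $\rho\to0$.

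We can thus choose $\rho=\rho_N\to0$ with $p(\rho)=\gamma\bar s$. There are $y_N\in O_\rho$ and a function $u_N$ vanishing outside $O_\rho$ such that $\|u_N\|\leq1$ and $u_N(y_N)=-\gamma\bar s$.

*The initial design.* Fix a cutoff $\zeta$ supported in $Q$ and equal to one near $x_0$. Suppose that $\|u\|\leq1$ and $u=0$ on $Q\setminus O_\rho$. Then $\zeta u$ vanishes outside $O_\rho$ and agrees with $u$ on $Q$. By equicontinuity, $\zeta u\to0$ uniformly as $N\to\infty$. Lemma B.1 gives $\|\zeta u\|\leq1+o(1)$ uniformly in $u$. Therefore $|u|\leq(\gamma+o(1))\bar s$ on $Q$.

It follows that the power function of the infinite design $Q\setminus O_\rho$ is less than $\bar s$ on $Q$. It is the decreasing limit of the continuous power functions of nested finite subsets with dense union. By compactness, one of these finite subsets has power function less than $\bar s$ on $Q$. Take this subset, together with one point of $F$, as the initial design.

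*The observed function.* If $z\leq0$, set $f_0:=-z\sigma\bar s\,\chi$. If $z>0$, then $\nu>2$ by assumption, and we set

$$
f_0(x):=z\sigma\bar s\,\chi(x)\Bigl(\frac{|x-y_N|^2}{h_N^2}-1\Bigr),\qquad
h_N:=\operatorname{dist}(y_N,\partial O_\rho).
$$

In the second case, the second derivatives of $u_N$ are equicontinuous and vanish outside $O_\rho$, so they tend uniformly to zero. Taylor's formula at the point of $\partial O_\rho$ nearest to $y_N$ gives $\gamma\bar s=o(h_N^2)$.

Thus $b:=\|f_0\|/\sigma\to0$ in both cases. In addition, $f_0\geq0$ outside $O_\rho$, $f_0=0$ on $F$, and $f_0\geq f_0(y_N)=-z\sigma\bar s$ on $Q$.

*The trajectory.* With objective $f_0$, select at each of the $N$ steps a maximizer of EI over $\mathcal X\setminus\operatorname{int}Q$. Then $m_n=0$ throughout, and no query lies in $O_\rho$. By (C.1),

$$
\eta\bar s\,\tau(z+b)=(\gamma+o(1))\tau(0)w_N<\tau(-b)\,d_N^\circ(F).
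$$

Inequalities (C.2) and (C.3) show that these $N$ steps satisfy the weak-EI condition.

The function $f:=f_0+\sigma(a-b)u_N$ has norm at most $B$ and produces the same observations. The trajectory is therefore also a weak-EI trajectory for $f$, and

$$
\overline R_N\geq-f(y_N)=\sigma\bar s\{z+\gamma(a-b)\}.
$$

Divide by $w_N$, let $N\to\infty$, and then let $\gamma\uparrow1$. By (3.2), the resulting lower bound is $G(a)B/\eta$. ∎

### C.3 Proof of the lower bounds in Theorem 6.1

Choose $U$ disjoint from the fixed initial design. For small $\bar s$, let $j(\bar s)$ be the largest $j$ such that $\delta_j(Q)>\bar s$. This index is finite and tends to infinity as $\bar s\downarrow0$. Propositions 4.1 and 5.2 provide $s_\gamma>0$ such that

$$
d_{j(\bar s)}^\circ(Q)\geq\frac\gamma\Lambda\,\delta_{j(\bar s)}(Q)\geq\frac{\gamma\bar s}\Lambda,\qquad0<\bar s\leq s_\gamma.
$$

Suppose that $z\leq0$, $0<\bar s\leq s_\gamma$, and

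$$
|z|\,\bar s\,\|\chi\|\leq b\leq a,\qquad
\bar s\,\tau(z+b)<\tau(-b)\,d_N^\circ(F). \tag{C.4}
$$

Run the exact EI policy on $f_0:=-z\sigma\bar s\,\chi$. Then $m_n=0$ throughout. By (C.2)–(C.4), each of the first $N$ queries that lies in $Q$ has innovation norm greater than $\bar s$. By (F1), there are at most $j(\bar s)$ such queries.

Property (F3) gives $u\in\mathcal H_Q$, with $\|u\|\leq1$, that vanishes at all $N$ queries and has $\min u\leq-\gamma\bar s/\Lambda$. The policy makes the same queries on $f_0+\sigma(a-b)u$, whose norm is at most $B$. Hence

$$
R_N^{\mathrm{EI}}\geq\sigma\bar s\,\{z+\gamma(a-b)/\Lambda\}. \tag{C.5}
$$

*First assertion.* Take $z:=z_{a/\Lambda}\leq0$, $\bar s:=\gamma\tau(0)w_N/\tau(z)$, and $b:=|z|\bar s\|\chi\|$. Then $b\to0$, and (C.1) implies (C.4) for large $N$. Letting $N\to\infty$ and then $\gamma\uparrow1$ in (C.5), and using (3.2), we obtain

$$
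\liminf_{N\to\infty}\frac{R_N^{\mathrm{EI}}}{Bw_N}\geq\frac{G(a/\Lambda)}\Lambda.
$$

The minimax loss does not depend on $\sigma$. Applying (2.4) and Theorem 5.3 to the exact EI policy with scale $B/a_*$ gives $\limsup_N\mathcal R_N^{\mathrm{det}}/(Bw_N)\leq\Lambda$. The stated lower bound follows.

*Second assertion.* Take $\gamma:=1/2$, and fix $\bar s<1$ with $\bar s\leq s_\gamma$ and $4\bar s\|\chi\|\leq1$. Put $b:=a/(32\Lambda)$ and $z:=-4b$. The first condition in (C.4) holds. The identity

$$
\tau(-y)=e^{-y^2/2}\int_0^\infty t\,\phi(t)\,e^{-ty}\,dt
$$

gives $\tau(-3b)\leq e^{-4b^2}\tau(-b)$. The second condition therefore holds whenever $d_N^\circ(F)\geq e^{-4b^2}$.

By Proposition 5.2 and monotonicity, $d_N^\circ(F)\geq c'N^{-\alpha}$ for all $N\geq1$ and some $c'>0$. Thus (C.4) holds for

$$
n_0\leq N\leq(c')^{1/\alpha}\exp\Bigl(\frac{a^2}{256\,\alpha\Lambda^2}\Bigr).
$$

For these budgets, (C.5) and $b\leq a/2$ give $R_N^{\mathrm{EI}}\geq B\bar s/(8\Lambda)$. Neither $c'$ nor $\bar s$ depends on $B$ or $\sigma$. ∎

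## References

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G., and Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM J. Math. Anal.* 43, 1457–1472.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. *J. Mach. Learn. Res.* 12, 2879–2904.

Cobos, F., Kühn, T., and Sickel, W. (2016). Optimal approximation of multivariate periodic Sobolev functions in the sup-norm. *J. Funct. Anal.* 270, 4196–4212.

DeVore, R., Petrova, G., and Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constr. Approx.* 37, 455–466.

Iwazaki, S. (2025). Gaussian process upper confidence bound achieves nearly-optimal regret in noise-free Gaussian process bandits. arXiv preprint.

Jones, D. R., Schonlau, M., and Welch, W. J. (1998). Efficient global optimization of expensive black-box functions. *J. Global Optim.* 13, 455–492.

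Krieg, D. (2026). Randomized versus deterministic optimization for convex and symmetric input classes. arXiv:2611.37642.

Landau, H. J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.* 117, 37–52.

Liu, Y. (2027). Bounded cumulative regret of GP-UCB at critical Matérn smoothness. arXiv:2612.50813.

Mockus, J., Tiesis, V., and Žilinskas, A. (1978). The application of Bayesian methods for seeking the extremum. In *Towards Global Optimisation 2*, 117–129. North-Holland.

Neumayer, S., Pozharska, K., and Ullrich, T. (2026). Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm. arXiv:2609.01578.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Springer.

Vazquez, E. and Bect, J. (2010). Convergence properties of the expected improvement algorithm with fixed mean and covariance functions. *J. Statist. Plann. Inference* 140, 3088–3095.

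Vazquez, E. and Petit, S. (2026). Simple-regret rates and minimax optimality of fixed-prior expected improvement in Matérn and squared-exponential RKHSs. arXiv preprint, July 2026.

Wang, H., Zheng, Y., Wang, S., and Ng, S. H. (2026). Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

Wang, J., Wang, H., Chiang, N.-Y., Mueller, J., Hartland, T., and Petra, C. G. (2026). On the cumulative regret of efficient global optimization. arXiv:2603.25311.

Wasilkowski, G. W. (1984). Some nonlinear problems are as easy as the approximation problem. *Comput. Math. Appl.* 10, 351–363.

Wenzel, T., Santin, G., and Haasdonk, B. (2023). Analysis of target data-dependent greedy kernel algorithms: convergence rates for $f$-, $f\cdot P$- and $f/P$-greedy. *Constr. Approx.* 57, 45–74.

Widom, H. (1963). Asymptotic behavior of the eigenvalues of certain integral equations. *Trans. Amer. Math. Soc.* 109, 278–295.
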